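# The Departure from Freeness Caused by an Ancilla, at All Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altland, Divi, Micklitz and Rezaei predicted that coupling a qubit to a Haar-random Floquet environment spoils the free-probability relation between the two-point function and the spectral form factor. Their formula for the mismatch rests on a weak-coupling expansion below the Heisenberg time. We determine the mismatch rigorously, with an error $o(D^{-2})$ that is uniform over all times as the dimension $D$ grows. The result covers ancillas of any fixed dimension, observables traceless in the environment, and symmetric coupling ensembles whose one-step ancilla channel concentrates and has a fixed gap. This includes the original model at every fixed nonzero coupling, where the answer is explicit in terms of Bessel functions.

---

For a Haar unitary $U$ of dimension $D$, free probability [1,2] ties dynamics to spectral statistics. Write $\langle\cdot\rangle$ for the normalized trace, an overline for the ensemble average, and $B_t=U^tBU^{-t}$. For traceless observables, the mismatch

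$$\Delta(t)=\overline{\langle AB_t\rangle}-K(t)\langle AB\rangle,\qquad K(t)=\overline{|\langle U^t\rangle|^2},$$

is then $-D^{-2}\langle AB\rangle$ to leading order. Altland, Divi, Micklitz and Rezaei [3] considered a Haar environment coupled at rate $\gamma$ to a single qubit, and found a mismatch that saturates at order $1/(\gamma D^2)$. They expanded a path integral [4] to Gaussian order at small $\gamma$. Beyond the Heisenberg time $t=D$, their evidence for $\Delta(t)$ is numerical.

At such times $K(t)\simeq1/D$, so $\Delta(t)$ is an effect of relative order $1/D$ in a regime where single levels are resolved. Second-order freeness [5] has the required precision, but at fixed times. Universality theorems for related ensembles [6] resolve single levels, but at leading order. Form factors weighted by matrix elements have been treated semiclassically [7,8]. The solvable ancilla model of Ref. [9] redraws its environment at each step and has no Heisenberg time.

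In this Letter we prove a formula for $\Delta(t)$ that holds at every integer time, without time averaging. It needs neither weak coupling nor a two-dimensional ancilla. Both the coupling strength and the ancilla dimension are held fixed as $D\to\infty$.

*Model:—* The environment has dimension $N$ (the $D_0$ of Ref. [3]), the ancilla has dimension $q\ge2$, and $D=qN$. We suppress identity factors in tensor products. The Floquet operator is

$$U=Vu,$$

with $u$ Haar distributed in $\mathrm U(N)$ and $V\in\mathrm U(D)$. The coupling defines a unital channel on the ancilla matrices $M_q$,

$$\Phi_V(b)=N^{-1}\operatorname{tr}_N(VbV^\dagger).$$

Let $\|b\|_2^2=\langle b^\dagger b\rangle$. A unital channel $\Phi$ has *gap* $\kappa>0$ if $\|\Phi(b)\|_2\le(1-\kappa)\|b\|_2$ for all traceless $b$.

We call a random coupling $V$, independent of $u$, *admissible* under two conditions:

1. Its law is invariant under conjugation by $\mathrm U(N)$ and by some irreducible subgroup of $\mathrm U(q)$.
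2. There is an $N$-independent channel $\Phi$ with a gap such that $\Pr(\|\Phi_V-\Phi\|>\epsilon)=o(N^{-2})$ for each $\epsilon>0$.

*Form factor:—* For Hermitian $a,b\in M_q$, define

$$K_t(a,b)=\overline{\operatorname{tr}(aU^t)\operatorname{tr}(bU^{-t})},\qquad \Phi_t(b)=N^{-1}\overline{\operatorname{tr}_N(U^tbU^{-t})}.$$

Let $L_a$ and $R_b$ be left and right multiplication on $M_q$, and let $\operatorname{Tr}$ be the trace of linear maps on $M_q$. Set

$$G_t(a,b)=\sum_{s=0}^{t-1}\operatorname{Tr}\big(L_a\Phi^sR_b\Phi^{t-s}\big).\tag{1}$$

If $\Phi$ has a gap, $\Phi^s$ converges exponentially to the map $b\mapsto\langle b\rangle$. For traceless $a,b$, it follows that $G_t$ converges exponentially to

$$G_\infty(a,b)=\langle ab\rangle+\sum_{s\ge1}\big[\langle a\Phi^s(b)\rangle+\langle b\Phi^s(a)\rangle\big].\tag{2}$$

Below, $a_{jk}$ denotes a matrix element in the eigenbasis of $U$.

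**Theorem 1.** *Fix $q$ and $\kappa>0$. Let $V$ be deterministic, with $\Phi=\Phi_V$ of gap $\kappa$. Let $a,b\in M_q$ be Hermitian, traceless and of norm at most one. As $N\to\infty$, uniformly in $V,a,b$ and all integers $t\ge1$,*

$$K_t(a,b)=G_t(a,b)+o(1),\qquad \Phi_t=\Phi^t+o(1),\tag{3}$$

$$\overline{\textstyle\sum_ja_{jj}b_{jj}}=G_\infty(a,b)+o(1),\tag{4}$$

$$D^2K(t)=\min(t,D)\,\big[\operatorname{Tr}\Phi^t+o(1)\big].\tag{5}$$

The proof is in the Supplemental Material. Its main step is the bound

$$\Big|K_t(a,b)-\overline{\textstyle\sum_ja_{jj}b_{jj}}\Big|\le C\Big(\frac1t+\frac1N\Big),\tag{6}$$

which shows that the limits $t\to\infty$ and $N\to\infty$ commute. Equation (4) is the Feingold–Peres variance formula [7] for this model.

*Correlation function:—* Choose a Hermitian basis $\sigma_0=1,\sigma_1,\dots,\sigma_{q^2-1}$ of $M_q$ with $\langle\sigma_\mu\sigma_\nu\rangle=\delta_{\mu\nu}$. Maps on $M_q$ act on $B\in M_D$ through its ancilla factor. Our main result is the following.

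**Theorem 2.** *Fix $q$ and an admissible coupling with limiting channel $\Phi$. Let $\|A\|_2,\|B\|_2\le1$ and $\operatorname{tr}_NB=0$. As $N\to\infty$, uniformly in the deterministic matrices $A,B$ and all integers $t\ge1$,*

$$D^2\Delta(t)=\sum_{k,l\ge1}G_t(\sigma_k,\sigma_l)\langle A\sigma_kB\sigma_l\rangle-q^2\langle A\,\Phi^t(B)\rangle+o(1).\tag{7}$$

*Proof.* Averages now include $V$. The map $B\mapsto\overline{B_t}$ commutes with conjugation by $\mathrm U(N)$. By Schur's lemma it acts as $\Phi_t$ on $1\otimes M_q$, and as some $\mathrm{id}\otimes\Xi_t$ on the kernel of $\operatorname{tr}_N$.

Let $h_\alpha$ be a Hermitian basis of $M_N$ with $\operatorname{tr}h_\alpha h_\beta=\delta_{\alpha\beta}$. Then $\sum_\alpha h_\alpha U^th_\alpha=\operatorname{tr}_NU^t$. Tracing the map over $M_N$ therefore gives

$$(N^2-1)\,\Xi_t(b)+\Phi_t(b)=\overline{(\operatorname{tr}_NU^t)\,b\,(\operatorname{tr}_NU^{-t})}.$$

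Since $\operatorname{tr}_NU^t=q^{-1}\sum_\mu\operatorname{tr}(\sigma_\mu U^t)\sigma_\mu$, we obtain the exact identity

$$(D^2-q^2)\overline{\langle AB_t\rangle}=\sum_{\mu,\nu\ge0}K_t(\sigma_\mu,\sigma_\nu)\langle A\sigma_\mu B\sigma_\nu\rangle-q^2\langle A\Phi_t(B)\rangle.$$

The term $\mu=\nu=0$ is $D^2K(t)\langle AB\rangle$. Terms with exactly one zero index vanish, because a functional on $M_q$ invariant under an irreducible group is a multiple of the trace.

Now apply Theorem 1 conditionally on $V$. The event $\|\Phi_V-\Phi\|>\epsilon$ contributes at most $D^2o(N^{-2})=o(1)$. By exponential convergence, $G_t$ and $\Phi^t$ are continuous in $\Phi$ uniformly in $t$. Finally, (3) and (5) give $q^2\overline{\langle AB_t\rangle}=O(1/N)$. ∎

*A single qubit:—* The model of Ref. [3] has $q=2$ and $V=\exp[-i(W\otimes\sigma^++W^\dagger\otimes\sigma^-)]$. The entries of $W$ are independent complex Gaussians of variance $\gamma/N$, where $\gamma=g^2/2$. In terms of the Bessel function $J_1$, put

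$$\lambda_1=\lambda_2=\frac{J_1(2\sqrt\gamma)^2}{\gamma},\qquad \lambda_3=\frac{J_1(4\sqrt\gamma)}{2\sqrt\gamma}.$$

**Corollary.** *For each fixed $\gamma>0$, and uniformly in $A,B,t$ as in Theorem 2,*

$$D^2\Delta(t)=2\sum_{k=1}^3F_k(t)\langle A\sigma_kB\sigma_k\rangle-(1+2\lambda_1^t+\lambda_3^t)\langle AB\rangle+o(1),\tag{8}$$

*where $F_k(t)=\sum_{s=1}^{t-1}(\lambda_k^s-\lambda_i^s\lambda_j^{t-s})$ and $\{i,j,k\}=\{1,2,3\}$.*

*Proof.* The law of $V$ is invariant under conjugation by $\mathrm U(N)$. It is also Pauli invariant, through $W\to-W$ and $W\to W^\dagger$. Hence $\overline{\Phi_V}$ is diagonal in the Pauli basis.

Since $\sigma_3V\sigma_3=V^\dagger$, the third eigenvalue is $\overline{\langle\cos2|W|\rangle}$. Phase invariance of $W$ makes the first two equal to $\overline{\langle\cos|W^\dagger|\cos|W|\rangle}$. By invariance under $W\to vW$, $v\in\mathrm U(N)$, this is $\overline{\langle\cos|W|\rangle^2}$. The quarter-circle law gives the limits $\lambda_k$, all of modulus less than one.

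The entries of $\Phi_V$ are $O(1/N)$-Lipschitz functions of standard Gaussians. Deviations of size $\epsilon$ thus have probability $O(e^{-cN^2\epsilon^2})$, and $V$ is admissible.

Evaluating (1) in the Pauli basis gives $G_t(\sigma_k,\sigma_l)=\delta_{kl}[\chi_k+2F_k(t)]$, with $\chi_k=1+\lambda_k^t-\lambda_i^t-\lambda_j^t$. Also $4\Phi^t(B)=(\operatorname{Tr}\Phi^t)B+\sum_k\chi_k\sigma_kB\sigma_k$. Substitute both into (7). ∎

For small $\gamma$ we have $\lambda_{1,2}\simeq e^{-\gamma}$ and $\lambda_3\simeq e^{-2\gamma}$. The leading term of (8) as $\gamma\to0$ at fixed $\gamma t$ is exactly the formula of Ref. [3].

At general $\gamma$, and however fast $t$ grows with $N$, the late-time excess over the Haar value is

$$D^2\Delta(t)+\langle AB\rangle=\sum_{k=1}^3\frac{2\lambda_k}{1-\lambda_k}\langle A\sigma_kB\sigma_k\rangle+o(1),\qquad t,N\to\infty.\tag{9}$$

This vanishes for all $A,B$ only if $2\sqrt\gamma$ and $4\sqrt\gamma$ are both zeros of $J_1$. For the positive zeros $j_n$, Sturm comparison shows that $j_n-n\pi$ increases, from $0.690\ldots$ to its limit $\pi/4$. No zero is therefore twice another, and no finite coupling restores the Haar value for all observables.

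*Summary and Discussion:—* We have determined the mismatch at all times, including the Heisenberg time and the entire plateau. By (4), its stationary value is fixed by the covariance of the ancilla's reduced eigenstates. This proves the interpretation proposed in Ref. [3]. Our theorems concern the two-point function at a fixed gap, and they give no rate for the $o(1)$ terms. Higher correlators, and couplings that shrink to the level spacing, are not covered.

---

# Supplemental Material

We prove Theorem 1 by combining two known tools. One is the Kac–Rice approach to eigenvectors, used for other ensembles in Ref. [10]. The other is Zirnbauer's color-flavor transformation [11], of which only the compact, fermionic form is needed.

## I. Pair densities

Throughout, $V$ is deterministic with gap $\kappa$, and $N$ is large. Constants $c,C>0$ depend only on $q$ and $\kappa$. We write $|\cdot|$ for the Euclidean norm on spaces of $N$-independent dimension, and set $r=2q$.

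Split $T\in M_q\otimes M_k$ as $T=T_s+T_\circ$, with $T_s\in1\otimes M_k$ and $\operatorname{tr}_qT_\circ=0$. For $v\in\mathrm U(k)$,

$$\|T-(V\otimes v)T'(V\otimes v)^\dagger\|_2^2\ge\|T_s-vT_s'v^\dagger\|_2^2+\kappa\big(\|T_\circ\|_2^2+\|T'_\circ\|_2^2\big).\tag{S1}$$

Indeed, the $s$ and $\circ$ parts are orthogonal, and the gap bounds the overlap of the two $\circ$ parts by $(1-\kappa)\|T_\circ\|_2\|T_\circ'\|_2$.

Let $e^{i\theta_j}$ be the eigenvalues of $U$. With the weights $f_0=1$, $f_1=a_{jk}b_{kj}$ and $f_2=a_{jj}b_{kk}$, define on the circle $|\omega|\le\pi$

$$\mathcal R_n(\omega)=\overline{\textstyle\sum_{j\ne k}f_n\,\delta(\omega-\theta_j+\theta_k)}.$$

**Proposition.** *For $n=0,1,2$, the density $\mathcal R_n$ is a sum of two functions $\mathcal R_n^{\rm m}+\mathcal R_n^{\rm e}$. The first is $C^2$ away from $\omega=0$, and*

$$|\partial_\omega^k\mathcal R_n^{\rm m}|\le\frac{CN^{2-n}}{|\omega|^k}\quad(k=0,1,2),\qquad|\mathcal R_n^{\rm e}|\le\frac{CN^{2-n}}{(1+N|\omega|)^2}.$$

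Sections II and III prove the Proposition. Section IV derives Theorem 1.

## II. Integral representation

### A. Pairs of eigenvectors

Combine two orthonormal eigenvectors, with eigenvalues $z_1,z_2$, into $\psi=(\psi_1,\psi_2)\in\mathbb C^N\otimes\mathbb C^q\otimes\mathbb C^2$. Set

$$\mathbf V=V\otimes\operatorname{diag}(z_1^*,z_2^*),\qquad\rho(\psi)=\operatorname{tr}_N|\psi\rangle\langle\psi|\in M_r.$$

The eigenvalue equations read $u\psi=\mathbf V^\dagger\psi$. Viewing $\psi$ and $\mathbf V^\dagger\psi$ as $N\times r$ matrices $X$ and $Y$, we write them as $uX=Y$. Orthonormality means $\operatorname{tr}_q\rho=1$. Each weight $f_n$ is a function of $\rho$.

**Lemma 1.** *Almost surely, every such pair has $\rho>0$, and the spectrum of $U$ is simple.*

*Proof.* Suppose the support projection $p$ of $\rho$ has rank $k<r$. We have $\operatorname{tr}\rho p=2$ and $\operatorname{tr}\rho p_s=k/q$, so $|p_\circ|\ge c$. By (S1),

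$$\|(1-p)\mathbf V^\dagger p\|_2^2=\tfrac12\|p-\mathbf Vp\mathbf V^\dagger\|_2^2\ge c.$$

The contraction $(1-p)\mathbf V^\dagger p$ therefore has rank at least $cN$. It annihilates $\psi=p\psi$, because $u$ commutes with $p$. Thus $(z,p,\psi)$ ranges over a semialgebraic set of real dimension at most $2(k-c)N+C$. Given these data, $u$ is prescribed on a $k$-dimensional subspace and has $(N-k)^2$ free parameters. The total is below $N^2$ for large $N$, so these $u$ form a null set.

The discriminant of $U$ is real analytic in $u$. Suppose it vanishes identically. On the open set where the number of distinct eigenvalues is maximal, a multiple eigenvalue cannot split. First-order perturbation theory then gives $\langle\psi_1|h|\psi_2\rangle=0$ for all $h\in M_N$, for an orthonormal pair in its eigenspace. For the two $N\times q$ blocks of $X$, this says $X_2X_1^\dagger=0$, contradicting $\rho>0$. ∎

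### B. Kac–Rice formula

Simple eigenpairs, taken modulo the phase of the vector, are counted by the measure

$$\pi^{-1}|{\det}'(z-U)|^2\,\delta(\|\psi\|^2-1)\,\delta(U\psi-z\psi)\,d\psi\,d^2z,\qquad \psi\in\mathbb C^D,$$

where $\det'$ is taken on $\psi^\perp$. The determinant factor is the Jacobian of $(\dot z,\dot\psi)\mapsto(U-z)\dot\psi-\dot z\psi$ with $\dot\psi\perp\psi$. Delta functions are understood through the coarea formula. The constraints are independent at simple eigenvalues, so we may integrate in any order.

Take two copies with $z_1\ne z_2$. The determinants give $|z_1-z_2|^4\prod_i|\det(z_i-U')|^2$, where $U'$ is the restriction of $U$ to $\{\psi_1,\psi_2\}^\perp$. We integrate over $u$ first. By the complex Wishart formula, $uX$ has law

$$c_N(\det\rho)^{r-N}\delta\big(\rho(Y)-\rho(X)\big)\,dY,\qquad c_N=C\pi^{-Nr}\prod_{j=0}^{r-1}\Gamma(N-j).$$

The partial trace $\operatorname{tr}_q$ of this constraint has entries $(z_iz_j^*-1)\langle\psi_j|\psi_i\rangle$. It forces $|z_i|=1$ and orthogonality, and produces a factor $|z_1-z_2|^{-2}$. Using the symmetry $u\to e^{i\theta}u$, we set $z_1=1$ and $z_2=e^{-i\omega}$. The result is

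$$\mathcal R_n(\omega)=|1-e^{i\omega}|^2\int f_n\,\mathcal D\,d\nu_\omega,\qquad\mathcal D=\mathbb E\Big[\prod_{i=1,2}|\det(z_i-U')|^2\,\Big|\,uX=Y\Big],\tag{S2}$$

where, on the set $\rho>0$,

$$d\nu_\omega=Cc_N(\det\rho)^{r-N}\,\delta(\operatorname{tr}_q\rho-1)\,\delta\big(\rho(\mathbf V^\dagger\psi)_\circ-\rho_\circ\big)\,d\psi.$$

For $\omega\ne0$, points where these last constraints are dependent do not contribute, because $\mathcal D$ vanishes there. At such a point,

$$(Z_1+Z_2-\mathbf VZ_2\mathbf V^\dagger)\psi=0$$

for some $Z_1=(Z_1)_s$ and $Z_2=(Z_2)_\circ$, not both zero. For any $u$ with $uX=Y$, this reads $(1-\mathbf Vu)Z_2\psi=-Z_1\psi$. If $z_1,z_2$ were simple, $1-\mathbf Vu$ would be invertible on the complement of its invariant subspace $(1\otimes M_2)\psi$. Then $Z_2\psi$ would lie in that subspace, and $\rho>0$ would force $Z_2=0$ and $Z_1=0$.

### C. Color-flavor transformation

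Let $J$ be a rank-two projection on $\mathbb C^4$. Define

$$V_\alpha=V\otimes e^{i\alpha J},\qquad \Pi=\sum_{i}|\psi_i\rangle\langle\psi_i|,\qquad\mathbf B=-(1-\Pi)V_\omega.$$

For unitary $T$ we have $\det(1-T)^*=\det(1-T)/\det(-T)$. Hence

$$\prod_i|\det(z_i-U')|^2=\phi\,(\det u)^{-r}\det(1+\mathbf Bu),\qquad\phi=e^{-iD\omega}(\det V)^{-2},$$

where $\det u$ is the $N\times N$ determinant.

Let $dP$ be the invariant probability measure on rank-$r$ orthogonal projections in $\mathbb C^{2r}=\mathbb C^q\otimes\mathbb C^4$. For Haar $u'\in\mathrm U(m)$ and any $T\in M_m\otimes M_{2r}$, the color-flavor identity [11] is

$$\mathbb E\,(\det u')^{-r}\det(1+Tu')=d_m\int\det(1-P+TP)\,dP,\qquad d_m\asymp m^{r^2}.$$

Here is the reason. The determinant $\det(1+Tu')$ is the trace of $Tu'$ on the exterior algebra, and the average projects onto the $\det^r$ component of $\mathrm U(m)$. By skew Howe duality [12], this component is the irreducible $\mathrm U(2r)$ module of highest weight $(m^r,0^r)$, whose dimension is $d_m$. Schur's lemma writes the projector as $d_m\int|P\rangle\langle P|\,dP$, where $|P\rangle$ is the Slater state filling $\mathbb C^m\otimes\operatorname{ran}P$.

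To apply the identity, fix a unitary $u_0$ with $u_0X=Y$. Let $Q$ project onto $\operatorname{ran}X$, and put $w=u_0Q=Y(X^\dagger X)^{-1}X^\dagger$. Conditionally, $u=w+u_0u'$ with $u'$ Haar on $\ker Q$. Factor out $1+\mathbf Bw$, extending by continuity if it is singular. The integrand becomes

$$(\det u_0)^{-r}\det\big[(1+\mathbf Bw)(1-P)+(Q+\mathbf Bu_0)P\big].$$

Multiplying the matrix on the right by $1-P+u_0^\dagger P$ absorbs the prefactor. Thus

$$\mathcal D=d_{N-r}\,\phi\int\det(M+E)\,dP,\tag{S3}$$

$$M=1-P-V_\omega P,\qquad E=\mathbf Bw(1-P)+(\Pi V_\omega+w^\dagger)P.$$

The matrix $M$ does not depend on $\psi$, and $E$ has bounded rank and norm.

## III. Expansion around the saddle points

### A. The eigenvector integral

**Lemma 2.** *The mass of $\nu_\omega$ is bounded. Let $P$ be any idempotent for which $\|P\|$ and $\|M^{-1}\|$ are bounded. Then $h_n(P,\omega)=\int f_n\det(1+M^{-1}E)\,d\nu_\omega$ satisfies*

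$$|\partial_\omega^kh_n|\le CN^{-n},\qquad k=0,1,2.$$

*Both statements include $\omega=0$.*

*Proof. Step 1: reduction to finitely many variables.* Fix $\rho>0$ with $\operatorname{tr}_q\rho=1$. On the fiber $\rho(\psi)=\rho(\mathbf V^\dagger\psi)=\rho$, we have $\langle\psi|\Lambda|\psi\rangle=r$, where

$$\Lambda=\tfrac12\big(\rho^{-1}+\mathbf V\rho^{-1}\mathbf V^\dagger\big)\ge\tfrac12.$$

Insert $1=e^{Nr-N\langle\psi|\Lambda|\psi\rangle}$. Represent the constraints of the fiber by Fourier integrals over Hermitian $Z_1,Z_2\in M_r$ with $Z_2=(Z_2)_\circ$. Put $\hat Z=Z_1+\mathbf VZ_2\mathbf V^\dagger$ and $y=(\rho,Z_1,Z_2)$, a variable of dimension $3r^2-8$. For any polynomial $\eta$ in $\psi$ and $\psi^*$, whose coefficients may depend on $\rho$,

$$\int\eta\,d\nu_\omega=\beta_NN^{(3r^2-8)/2}\int(\det\rho)^r\,e^{-NS(y)}\,\mathbb G[\eta]\,dy,\tag{S4}$$

$$S=N^{-1}\operatorname{tr}\log(\Lambda+i\hat Z)+\log\det\rho-i\operatorname{tr}(Z_1+Z_2)\rho.$$

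Here $\mathbb G$ is the Wick average with covariance $N^{-1}(\Lambda+i\hat Z)^{-1}$. The prefactor in (S4) equals $Cc_Ne^{Nr}(\pi/N)^{Nr}N^{2r^2-4}$, so Stirling's formula gives $\beta_N\asymp1$.

Step 2 shows that the Fourier integrals converge absolutely. The polynomial moments on the fibers are then continuous in the constraint values. Since the fibers are compact, these moments define a weakly continuous family of positive measures, which agrees with the coarea measure at regular points. We use this version of $\nu_\omega$.

*Step 2: a global bound.* Let $H=\log(q\rho)$, and let $\varrho\ge e^{-|H|}/q$ be the least eigenvalue of $\rho$. We claim that

$$\operatorname{Re}S\ge\frac{c|H|^2}{1+|H|}+c\log\big(1+c\varrho^2|Z|^2\big).\tag{S5}$$

At $Z=0$ we have $NS=\sum_j\log\cosh(x_j/2)$, where $e^{x_j}$ are the eigenvalues of $\rho^{1/2}\mathbf V\rho^{-1}\mathbf V^\dagger\rho^{1/2}$. These satisfy $|x_j|\le2|H|$. For positive matrices, $\|\log(A^{-1/2}BA^{-1/2})\|_2\ge\|\log A-\log B\|_2$ [13]. Together with (S1), this gives $\sum_jx_j^2\ge cN|H_\circ|^2$.

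Since $\operatorname{tr}_q(e^H-1)=0$, we have $\operatorname{tr}H(e^H-1)=\operatorname{tr}H_\circ(e^H-1)$. Using $H\le\log r$, we get

$$c\min(|H|^2,|H|)\le C|H_\circ|\min(|H|,1).$$

Thus $|H|\le C|H_\circ|$. The first term of (S5) now follows from $\log\cosh(x/2)\ge cx^2/(1+|x|)$.

Turning on $Z$ adds $(2N)^{-1}\operatorname{tr}\log[1+(\Lambda^{-1/2}\hat Z\Lambda^{-1/2})^2]$ to $\operatorname{Re}S$. By (S1), $\|\hat Z\|_2\ge c|Z|$, while $\|\hat Z\|\le C|Z|$. So at least $cN$ singular values of $\hat Z$ exceed $c|Z|$. Since $\Lambda\le1/\varrho$, the second term of (S5) follows.

*Step 3: the amplitude.* Replace $X^\dagger X$ by $\rho^T$ in $w$. Then $\det(1+M^{-1}E)$ reduces to a determinant of bounded size. It is a polynomial of bounded degree in the entries of $\rho^{-1}$ and in forms $\langle\psi|T|\psi\rangle$ with $\|T\|\le C$. Its Wick average is a polynomial in $1/N$, $\rho^{-1}$ and normalized traces of bounded operators.

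The first two $\omega$-derivatives of the integrand in (S4) therefore cost at most $CN^2(\varrho^{-1}+|Z|)^C$. By (S5), the region outside any fixed neighborhood of $y_0=(1/q,0,0)$ contributes $O(e^{-cN})$, with these derivatives. Inside a small neighborhood, $S$ and the amplitude have bounded derivatives of every fixed order, uniformly in $N$.

*Step 4: two cancellations.* Direct differentiation gives $S(y_0)=0$ and $\nabla S(y_0)=0$ for every $\omega$. Put $y=y_0+\xi/\sqrt N$, which cancels the power of $N$ in (S4). Taylor's formula and (S5) write the integrand, without $f_n$, as

$$e^{-S_2(\xi)}\big[\alpha_0+N^{-1/2}\alpha_1(\xi)\big]+O\big(N^{-1}e^{-c|\xi|^2}\big).$$

Here $S_2$ is the quadratic part of $S$, $\alpha_0$ is independent of $\xi$, and $\alpha_1$ is an odd polynomial. The expansion holds with two $\omega$-derivatives. This proves the claims about the mass and about $h_0$.

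Because $a,b$ are traceless, $f_1$ and $f_2$ are $N^{-1}$ times quadratic forms in $\xi$. This settles $h_1$.

For $h_2$, the $\alpha_1$ term vanishes by parity. Next decompose each component of $\xi$ into blocks $(i,j)$ with respect to $\mathbb C^2$. The form $S_2$ consists of traces of products of two such matrices, and $\mathbf V$ is block diagonal. It therefore pairs $(i,j)$ only with $(j,i)$. Reversing the sign of all $(1,1)$ blocks preserves $S_2$ and reverses $f_2=a_{11}b_{22}$. So the $\alpha_0$ term also vanishes, for every $\omega$, leaving $O(N^{-2})$. ∎

### B. The flavor integral

Let $\mathcal M$ be the manifold of projections $P=1_q\otimes p$, with $p$ of rank two on $\mathbb C^4$. Its complex codimension is $r^2-4$. Let $\mathcal C\subset\mathcal M$ be the subset with $[p,J]=0$. It has the following components:

- the manifold $\mathcal C_0\cong\mathbb{CP}^1\times\mathbb{CP}^1$, where $\operatorname{tr}pJ=1$, of complex codimension two in $\mathcal M$;
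- the points $p=J$ and $p=1-J$, of complex codimension four in $\mathcal M$.

Write $d_{\mathcal M}$ and $d_{\mathcal C}$ for the distances from $P$ to these sets. Rounding eigenvalues to $0$ or $1$ shows that $d_{\mathcal M}\le C|P_\circ|$ and $d_{\mathcal C}\le C(d_{\mathcal M}+|[P,J]|)$.

Let $s_j\le1$ be the singular values of $PV_\alpha P$ on $\operatorname{ran}P$. Then $\sum_j(1-s_j^2)=\frac12\operatorname{tr}(P-V_\alpha PV_\alpha^\dagger)^2$. By (S1) and interlacing of singular values,

$$|\det(1-P-PV_\alpha P+E')|\le C\exp\big[-cN\big(d_{\mathcal M}^2+|1-e^{i\alpha}|^2d_{\mathcal C}^2\big)\big]\tag{S6}$$

for every $E'$ of bounded rank and norm. If $E'=0$, we may take $C=1$.

*Contour deformation.* At small $\omega$, the bound (S6) confines $d_{\mathcal C}^2$ only to the scale $1/(N\omega^2)$. We need $1/(N|\omega|)$, and obtain it by moving the contour. For small real $\varphi$, put

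$$T=1-P+e^{i\varphi J}P,\qquad P_\varphi=TPT^{-1}.$$

The rank-$r$ idempotents form a complex manifold. Up to a constant, $dP$ is the restriction of its holomorphic top form $(\operatorname{tr}P\,\mathrm dP\wedge\mathrm dP)^{r^2}$. The integrand of (S3) is polynomial in $P$. By Stokes' theorem we may replace $P$ by $P_\varphi$, at the cost of a bounded smooth Jacobian that depends only on $P$ and $\varphi$. Direct multiplication gives

$$M(P_\varphi)\,T=(1-P-PV_{\omega+\varphi}P)\big(1-(1-P)V_{\omega+\varphi}P\big).\tag{S7}$$

The last factor has determinant one and a bounded inverse.

Let $s(P,\alpha)=N^{-1}\log|\det(1-P-PV_\alpha P)|$, and let $s^0$ be the same function for $V=1$. In terms of the $r$ eigenvalues $\mu$ of $PJP$ on $\operatorname{ran}P$,

$$s^0(P,\alpha)=\tfrac12\sum_\mu\log\big[1-4\mu(1-\mu)\sin^2(\alpha/2)\big],\qquad\sum_\mu\mu(1-\mu)=\tfrac12|[P,J]|^2.$$

Note that $|\det T|=e^{Ns^0(P,\varphi)}\ge e^{-CN\varphi^2}$.

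Fix a thin tube $\{d_{\mathcal M}<\delta\}$. For small angles, $PV_\alpha P$ has a bounded inverse on $\operatorname{ran}P$ in this tube. Hence $M(P_\varphi)^{-1}$ and the derivatives of $s$ are bounded there.

The difference $s-s^0$ vanishes on $\mathcal M$, and so does its gradient. To check the latter, write $P=II^\dagger$ with the isometry $I=1_q\otimes e$, and put $v=e^{i\alpha J}$. The variation of $\log\det(I^\dagger V_\alpha I)$ is

$$\operatorname{tr}\Big[\big(V^{-1}\otimes(e^\dagger ve)^{-1}\big)\big(\delta I^\dagger(V\otimes ve)+(V\otimes e^\dagger v)\,\delta I\big)\Big],$$

from which $V$ cancels by cyclicity. It follows that $|\partial_\alpha(s-s^0)|\le Cd_{\mathcal M}^2$. At $\alpha=0$, (S6) gives $s-s^0\le-cd_{\mathcal M}^2$. This inequality therefore persists for small $\alpha$.

Choose a small constant $\varphi_0>0$. For $0<|\omega|\le\varphi_0$, take $\varphi=\varphi_0\operatorname{sgn}\omega$. Then $s^0(P,\varphi+\omega)-s^0(P,\varphi)\le-c|\omega|\,|[P,J]|^2$. Combining this with (S7), we obtain in the tube

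$$|\det M(P_\varphi)|\le\exp\big[-cN\big(d_{\mathcal M}^2+|\omega|\,d_{\mathcal C}^2\big)\big].\tag{S8}$$

Outside the tube, (S6) and (S7) give $|\det(M+E)|\le Ce^{-cN}$, provided $\varphi_0$ is small enough.

For $|\omega|\ge\varphi_0/2$, take $\varphi=0$ and a thin tube around $\mathcal C$ instead. There $M^{-1}$ is bounded. The bound (S8) inside this tube, and exponential smallness outside it, follow directly from (S6).

*Proof of the Proposition.* In both ranges of $\omega$, equations (S2) and (S3) and Lemma 2 give

$$\mathcal R_n=|1-e^{i\omega}|^2\,d_{N-r}\int_{\rm tube}\phi\det M(P_\varphi)\,h_n(P_\varphi,\omega)\,\mathrm{Jac}\;dP+O(e^{-cN}).\tag{S9}$$

Define $\mathcal R_n^{\rm m}$ by inserting a smooth cutoff in $P$ that is supported close to $\mathcal C_0$ and equals one near it. Let $\mathcal R_n^{\rm e}$ be the rest.

Away from $\mathcal C_0$, the right side of (S8) integrates to at most $CN^{4-r^2}(1+N|\omega|)^{-4}$, by the codimensions listed above. Multiplying by $C\omega^2N^{r^2}N^{-n}$ gives the bound on $\mathcal R_n^{\rm e}$. Near $\mathcal C_0$, the integral is at most $CN^{4-r^2}(1+N|\omega|)^{-2}$. This gives $|\mathcal R_n^{\rm m}|\le CN^{2-n}$.

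It remains to bound the derivatives. On $\mathcal C_0$ we have $P_\varphi=P$ and $\phi\det M=1$ for every $\omega$. The first variation $-\operatorname{tr}[M^{-1}(1+V_\omega)\delta P]$ of $\log\det M$ also vanishes there, because $\delta P$ is block off-diagonal with respect to $P$ and the other factor commutes with $P$. Hence, near $\mathcal C_0$,

$$|\partial_\omega^k\log(\phi\det M)|\le CNd_{\mathcal C}^2,\qquad k=1,2.$$

By this and Lemma 2, each $\omega$-derivative in (S9) costs at most $C|\omega|^{-1}(1+N|\omega|d_{\mathcal C}^2)$. The bracket is absorbed by (S8). A smooth partition of unity in $\omega$ joins the two ranges. ∎

## IV. From short times to the plateau

### A. Fixed times

For bounded deterministic $N\times N$ matrices and fixed $t$, the Weingarten formula [2,5] gives

$$\overline{\operatorname{tr}(A_1u\cdots A_tu)\operatorname{tr}(B_1u\cdots B_tu)^*}=\sum_{s=0}^{t-1}\prod_{i=1}^t\langle A_iB_{i+s}^\dagger\rangle+O_t(1/N),$$

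with indices modulo $t$. Indeed, every term has at most $t$ traces. Only equal permutations carry a weight of order $N^{-t}$, and among these only the cyclic shifts produce $t$ traces.

Apply this to the ancilla blocks $V^{\alpha\beta}$ of $V$. The numbers $\langle V^{\alpha\beta}(V^{\alpha'\beta'})^\dagger\rangle$ are the matrix elements of $\Phi$. Summing over ancilla indices therefore gives $K_t(a,b)=G_t(a,b)+O_t(1/N)$.

Next, write $UbU^\dagger=\Phi(b)+B'$, where every block of $B'$ is traceless. Asymptotic freeness of $u$ from these blocks and those of $V$ [1,2] gives $N^{-1}\overline{\operatorname{tr}_N(U^sB'U^{-s})}\to0$ at fixed $s$. To see this, split each block of $V$ into its scalar and traceless parts. Every resulting word alternates between traceless matrices and nonzero powers of $u$. By induction, $\Phi_t=\Phi^t+o(1)$ at fixed $t$. This is uniform in $V$, since every sequence of couplings has a subsequence whose blocks converge in $*$-distribution.

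### B. All times

Let $\chi$ be a smooth cutoff supported in $[-1,1]$ and equal to one near zero. Integrate $\mathcal R_n^{\rm m}$ by parts twice, and bound $\mathcal R_n^{\rm e}$ in absolute value. For $\ell\ge1$, the Proposition gives

$$\Big|\int[1-\chi(\ell\omega)]\,\mathcal R_n\,e^{it\omega}d\omega\Big|\le CN^{2-n}\Big[\frac{\ell}{t^2}+\frac{\min(\ell,N)}{N^2}\Big].\tag{S10}$$

Take $\ell=t$ and use $|\mathcal R_n|\le CN^{2-n}$ on the remaining interval. The Fourier coefficient of $\mathcal R_n$ is then at most $CN^{2-n}(1/t+1/N)$.

For $n=2$ this is (6). Apply (6) at a large fixed time, let $N\to\infty$ using Section A, and then let that time grow. This proves (4). Equations (4) and (6) give the first statement of (3) at large $t$, and Section A gives it at bounded $t$.

For $n=1$, we have

$$\langle b\,\Phi_t(a)\rangle=\frac1D\,\overline{\textstyle\sum_ja_{jj}b_{jj}}+\frac1D\int\mathcal R_1\,e^{it\omega}d\omega=O\Big(\frac1t+\frac1N\Big).$$

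Both $\Phi_t$ and $\Phi^t$ are unital and trace preserving. With Section A, this proves the second statement of (3).

### C. Ramp and plateau

For $t\ll N$ we use the group Laplacian, a tool applied to traces of powers in Ref. [14]. The function $\operatorname{tr}U^t$ is a homogeneous polynomial of degree $t$ in $u$. Its components have Casimir eigenvalues $tN+2\sum_\square c(\square)$, where $c(\square)$ runs over the contents of a Young diagram with $t$ boxes. These eigenvalues lie within $t(t-1)$ of $tN$. The Dirichlet form of $\operatorname{tr}U^t$ is

$$t^2\sum_\alpha\overline{|\operatorname{tr}h_\alpha U^t|^2}=t^2N\sum_\mu\langle\sigma_\mu\Phi_t(\sigma_\mu)\rangle=t^2N\operatorname{Tr}\Phi_t,$$

where $h_\alpha$ is the basis of $M_N$ used in the proof of Theorem 2. Consequently,

$$D^2K(t)=t\operatorname{Tr}\Phi_t\,[1+O(t/N)],\qquad t\le N/2.\tag{S11}$$

For later times, put $\omega=x/D$ with $x$ bounded. By (S6), the representation (S9) also holds with $\varphi=0$ and the tube around $\mathcal M$. Let $1\otimes p$ be the point of $\mathcal M$ nearest to $P$. Differentiation gives

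$$\partial_\omega\log(\phi\det M)=iD(\operatorname{tr}pJ-1)+O\big(N(d_{\mathcal M}+|\omega|)\big).$$

Lemma 2 gives $h_0(P,\omega)=h_0(P,0)+O(1/N)$. At $\omega=0$, the integrand is invariant under conjugation of $P$ by $\mathrm U(4)$. The leading $x$-dependence of the integral is therefore

$$\int e^{ix(\operatorname{tr}pJ-1)}dp=6\int_{[0,1]^2}(\mu_1-\mu_2)^2e^{ix(\mu_1+\mu_2-1)}d\mu=\frac{12}{x^2}\Big[1-\frac{\sin^2(x/2)}{(x/2)^2}\Big],$$

where we used the Jacobi density of the two nonzero eigenvalues of $JpJ$. Since (S6) confines $d_{\mathcal M}$ to the scale $N^{-1/2}$,

$$\mathcal R_0(x/D)=\frac{D^2}{2\pi}\Big\{\zeta\Big[1-\frac{\sin^2(x/2)}{(x/2)^2}\Big]+O(N^{-1/2})\Big\}$$

locally uniformly in $x$, with a bounded constant $\zeta=\zeta(N,V)$.

Now use $D^2K(t)=D+\int\mathcal R_0\,e^{it\omega}d\omega$ for $t\ge\epsilon D$. Apply (S10) with $\ell=D/x_0$. The part it removes is $O(D/(x_0\epsilon^2))$. Letting $N\to\infty$ and then $x_0\to\infty$ yields

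$$DK(t)=1-\zeta\max(1-t/D,0)+o(1),$$

uniformly for $t\ge\epsilon D$. At $t=\lceil\epsilon D\rceil$, the left side is $O(\epsilon)$ by (S11). Since $\epsilon$ is arbitrary, $\zeta\to1$. Together with (S11) and (3), this proves (5) and completes the proof of Theorem 1. ∎
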